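# Verifying Global Minima in Calibrated $L_2$ Structure and Motion is $\forall\mathbb R$-Complete, Even with Known Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of deciding whether a local minimum of the least-squares ($L_2$) image-plane error is global. The setting is structure and motion with any number of calibrated cameras, where a point need not appear in every view and must lie in front of the cameras that see it. We prove that this problem is complete for $\forall\mathbb R$, the universal theory of the reals, whether the rotations are unknown or known. It stays hard when the given minimum is rational, has a positive definite Hessian, and has all residuals below any fixed threshold. Hence, unless $\exists\mathbb R=\forall\mathbb R$, no certificate checkable in polynomial time can verify every global minimum, even if exact real numbers are allowed.

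We also show that every nonempty compact real algebraic set defined over the rationals occurs as a set of global minima. Further, some local minima are not global although every better rational reconstruction has exponentially many digits. For known rotations, where the $L_\infty$ problem is quasi-convex, the proofs rest on a pair of point matches whose total error stays constant as the baseline turns. All results concern exact optimality in the worst case.

## 1 Introduction

Bundle adjustment returns a local minimum of the reprojection error, and one would like to know whether it is the global one. Hartley, Kahl, Olsson and Seo [6] proposed to settle this after the optimization, by proving the cost convex on a region that contains every better solution. Their test applies whenever the residuals are quasi-convex, and it certifies almost all triangulations in their data. For structure and motion with known rotations it often gives no answer, and unknown rotations are left as an open problem. Certificates based on semidefinite programming have also been developed [2,3]; see the survey [19]. These too are sufficient conditions that may fail at a true optimum.

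**Can a test be complete?** For known rotations there were grounds for hope. The existence of an error-free reconstruction is a linear feasibility problem, and the $L_\infty$ cost has convex sublevel sets [7,10,11]. Moreover, a verifier has the advantage of being handed the candidate solution. We show that none of this helps in the worst case. Verification is exactly as hard as proving that an arbitrary system of polynomial equations has no real solution.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$, and neither $\mathrm{NP}=\exists\mathbb R$ nor $\exists\mathbb R=\forall\mathbb R$ is expected to hold [17].

The closest earlier result is that of Nistér, Kahl and Stewénius [16], who proved structure and motion with missing data NP-hard. They encode a Boolean formula in the existence of a reconstruction of zero cost, an approach that is unavailable once the rotations are known. General sum-of-ratios problems are NP-hard as well [5]. Algebraic obstructions for particular small problems were obtained from Galois theory in [15].

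Our results belong to the tradition of Mnëv's universality theorem [14], and we use the familiar strategy of realizing addition together with one curved relation [1,13]. The difficulty is that, with known rotations, measurements that are met exactly express only linear relations. A curved relation must come from measurements that conflict. Since a least-squares problem has no rigid constraints, such measurements normally distort the rest of the reconstruction. We find a conflict whose cost is exactly constant along a parabola, so that it causes no distortion.

We prove the following for the cost (1) below, with both known and unknown rotations.

- Deciding whether a given rational, nondegenerate local minimum is global is $\forall\mathbb R$-complete (Theorem 3). Deciding whether a given cost can be reached is $\exists\mathbb R$-complete (Theorem 2).
- Every nonempty compact real algebraic set defined over $\mathbb Q$ is isomorphic to the set of global minima of some instance, modulo the choice of coordinate frame (Theorem 1).
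- With no complexity assumption, a rational reconstruction that refutes optimality may need exponentially many digits (Theorem 4).

The numbers of cameras and points grow in these constructions, and most points are missing from most views.

## 2 Known Rotations – Computing with Cameras

We begin with the parts from which all our instances are assembled. The linear parts work for known and unknown rotations alike. The curved part is built here for known rotations, and in Section 3 for unknown ones.

### 2.1 Problem Description

An *instance* consists of measurements $x_{ij}\in\mathbb Q^2$, indexed by a set $\mathcal S$ of camera–point pairs. A *reconstruction* $\mathbf X$ gives each camera a centre $C_i\in\mathbb R^3$ and a rotation $R_i$, and each point a position $P_j\in\mathbb R^3$. For $(i,j)\in\mathcal S$ the depth, which is the third coordinate of $R_i(P_j-C_i)$, must be positive. With $\pi(X,Y,Z)=(X/Z,Y/Z)$, the cost is

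$$F(\mathbf X)=\sum_{(i,j)\in\mathcal S}\big\|\pi\big(R_i(P_j-C_i)\big)-x_{ij}\big\|^2 .\tag{1}$$

The norms in this sum are the *residuals*. We consider two models. With *known rotations* the $R_i$ are given rational matrices; this is the problem of [6, Section 4.3]. With *unknown rotations* they range over $SO(3)$.

We use the same letter for a camera and its centre. Our instances have two distinguished cameras $O$ and $U$. A reconstruction with $O\ne U$ can be uniquely *normalized*, without changing its cost, so that $O=0$, $R_O=I$ and $\|U\|=1$. The normalized reconstructions form a smooth manifold. A local minimum is *nondegenerate* if the Hessian on this manifold is positive definite.

Fix a residual threshold $\tau>0$ for the rest of the paper. All instances that we construct are *simple*, in the following sense:

- every point is seen in two or three views;
- the measurements come from a finite set that depends only on $\tau$;
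- the rotations, if known, all equal $I$.

**Notation.** We write $e_1,e_2,e_3$ for the coordinate vectors and $[t]_\times$ for the cross-product matrix of $t$. For plane vectors, $p\times q=p_1q_2-p_2q_1$. Constants implied by $O(\cdot)$, and by the phrase "$\eta$ is small", depend at most on $\tau$ and never on the size of the instance.

We often use the stability of the intersection of two rays. If $f,g$ are fixed independent vectors, $\eta$ is small, and $D=\alpha(f+O(\eta))+\beta(g+O(\eta))$, then $|\alpha|+|\beta|=O(\|D\|)$. Therefore

$$D=\alpha f+\beta g+O(\eta\|D\|).\tag{2}$$

### 2.2 Linear Relations

**Links.** Let $Y_1,\dots,Y_{10}$ be the points $(i,j,1+k)$, where $i,j,k$ are nonnegative integers with $i+j+k\le2$. Let $d$ be one of $e_1$, $e_2$, $e_1-e_2$. A *link* $A\xrightarrow{d}B$ between two cameras consists of ten new points, measured at $\pi(Y_k)$ in $A$ and at $\pi(Y_k-d)$ in $B$.

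If $R_A=R_B=I$ and $B-A=\lambda d$ with $\lambda>0$, then the positions $A+\lambda Y_k$ give the link zero cost. The converse holds in a stable form, proved in Appendix A.

**Lemma 1** *In either model, suppose that a link $A\xrightarrow{d}B$ has cost at most $\eta^2$, with $\eta$ small. Then $A\ne B$. In the frame where $A=0$, $R_A=I$ and $\|B\|=\|d\|$, we have $R_B=I+O(\eta)$ and $B=d+O(\eta)$, and the $k$-th point is $Y_k+O(\eta)$. The constants are absolute.*

**Variables and addition.** A positive variable $v$ is represented by two cameras $H_v,V_v$ and three links

$$O\xrightarrow{e_1}H_v,\qquad O\xrightarrow{e_2}V_v,\qquad V_v\xrightarrow{e_1-e_2}H_v .$$

One variable is named $1$, and $U=H_1$. A *grid camera* $G(x,y)$, for variables $x$ and $y$, is a new camera $G$ with links $H_x\xrightarrow{e_2}G$ and $V_y\xrightarrow{e_1}G$. To impose the relation $x+y=z$, we add a grid camera $G=G(x,y)$ and a link $G\xrightarrow{e_1-e_2}H_z$.

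If positive values satisfy the imposed relations, then all these links can be given zero cost by taking identity rotations and

$$H_v=(v,0,0),\qquad V_v=(0,v,0),\qquad G(x,y)=(x,y,0).\tag{3}$$

Conversely, suppose that every link has cost at most $2\eta^2$, with $\eta$ small. Then $O\ne U$. Normalize the reconstruction, and define the *value* of $v$ to be $\|H_v\|$, again written $v$. Every camera so far is within two links of $O$, so its rotation is $I+O(\eta)$. Each link therefore gives $B-A=\lambda(d+O(\eta))$ with $\lambda>0$. Applying (2) to the triangles $OV_vH_v$, $H_xGV_y$ and $OGH_z$ in turn, we obtain

$$\begin{gathered}H_v=(v,0,0)+O(\eta v),\qquad V_v=(0,v,0)+O(\eta v),\\ G(x,y)=(x,y,0)+O(\eta(x+y)),\qquad z=x+y+O(\eta(x+y)).\end{gathered}\tag{4}$$

**Bounding the values.** We always include variables named $2,3,4,8$, with the relations $1+1=2$, $2+1=3$, $2+2=4$ and $4+4=8$. Each further variable $v$ is given a companion $\bar v$ and the relation $v+\bar v=8$. Companions receive no companions of their own. By (4), the named constants have their nominal values up to $O(\eta)$, and all values are at most $9$. So every error term in (4) is $O(\eta)$.

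### 2.3 A Valley of Constant Cost

In this subsection all rotations equal $I$. We will impose the relation

$$z=1+y^2/2 .\tag{5}$$

**One point in two views.** We need a lower bound for a special case of two-view triangulation [8]. Take cameras at $0$ and $t=(\bar t,t_3)$, where $\bar t\in\mathbb R^2$ is nonzero. Put $\nu=\bar t/\|\bar t\|$ and $\kappa=t_3/\|\bar t\|$. Consider a point measured at $p$ in the first view and at $-p$ in the second.

Write its actual images as $m+u$ and $m-u$, and its depths as $h$ and $h'$. Its cost is $2\|m\|^2+2\|u-p\|^2$, and

$$h-h'=t_3,\qquad \bar t=t_3m+(h+h')u .\tag{6}$$

Taking the cross product with $u$ gives $u\times\nu=\kappa\,(u\times m)$. If $\|u\|\le1$, it follows that

$$2\big((u-p)\times\nu\big)^2\ \ge\ 2(p\times\nu)^2-4\|p\|\,|\kappa|\,\|m\|\ \ge\ 2(p\times\nu)^2-\|m\|^2-4\|p\|^2\kappa^2 .$$

The cost of the point is then at least

$$2(p\times\nu)^2-4\|p\|^2\kappa^2+\Big[\|m\|^2+2\big((u-p)\cdot\nu\big)^2\Big].\tag{7}$$

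When $t_3=0$ and $p\cdot\bar t>0$, the value $2(p\times\nu)^2$ is attained at the position

$$\Big(\frac{\bar t}{2},\ \frac{\|\bar t\|^2}{2\,p\cdot\bar t}\Big).\tag{8}$$

There $m=0$, $u=(p\cdot\nu)\nu$, and both residuals equal $|p\times\nu|\le\|p\|$.

**Two points.** Now take two such points, with $p=(a,0)$ and $p=(0,a)$. Their leading terms in (7) add up to $2a^2$, whatever the direction $\nu$. So the baseline can turn within the positive quadrant of the plane $Z=0$ at no expense. Meanwhile the depths (8) change nonlinearly, and a third camera can read one of them.

To impose (5), we add the following:

1. a grid camera $G=G(1,y)$, and a fresh copy of the link $O\xrightarrow{e_1}U$;
2. a point $P$, measured at $(a,0)$ in $O$ and at $(-a,0)$ in $G$;
3. a point $Q$, measured at $(0,a)$ in $O$ and at $(0,-a)$ in $G$;
4. a camera $W$, with a link $H_z\xrightarrow{e_2}W$, in which $P$ is measured at $(-a,0)$.

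The *core* of this construction consists of the fresh link, the link $U\xrightarrow{e_2}G$, and the four measurements in items 2 and 3. Different cores share no measurements.

If $y>0$ and (5) holds, we extend (3) by

$$P=\Big(\frac12,\frac y2,\frac{1+y^2}{2a}\Big),\quad Q=\Big(\frac12,\frac y2,\frac{1+y^2}{2ay}\Big),\quad W=\Big(1+\frac{y^2}2,\frac y2,0\Big).\tag{9}$$

The core then costs $2a^2$, its residuals are at most $a$, and the other new measurements are met exactly.

**A global bound for the core.** Let $\Lambda$ be the cost of the two links of the core, and $T$ the cost of its other four measurements. Choose an absolute constant $\epsilon_0\le1/4$ small enough for the following argument. If $T+\Lambda\le\epsilon_0$, Lemma 1 gives

$$t=G-O=\alpha\big(e_1+O(\sqrt\Lambda)\big)+\beta\big(e_2+O(\sqrt\Lambda)\big),\qquad\alpha,\beta>0 .$$

Hence $\|\bar t\|\ge(\alpha+\beta)/2$ and $\kappa^2\le c_1\Lambda$, with $c_1$ absolute. Now fix a rational $a>0$ with

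$$a\le\tau,\qquad 4a^2\le\epsilon_0,\qquad 16c_1a^2\le1 .$$

For both points $\|u\|\le a+\sqrt{T/2}\le1$, so (7) applies. Writing $S$ for the sum of the two square brackets, we get

$$T+\Lambda\ \ge\ 2a^2-8a^2\kappa^2+S+\Lambda\ \ge\ 2a^2+S+\Lambda/2 .\tag{10}$$

If instead $T+\Lambda>\epsilon_0$, the core costs more than $4a^2$. In every reconstruction, therefore, it costs at least $2a^2$.

**Reading the depth.** Suppose that the core costs at most $2a^2+\eta^2$, with $\eta$ small. Then (10) applies and gives $\Lambda\le2\eta^2$ and $S\le\eta^2$. Suppose also that all other links cost at most $2\eta^2$, and that the residual of $P$ in $W$ is at most $\eta$.

After normalizing, $t=(1,y,0)+O(\eta)$ with $y\le9$. For both points $m=O(\eta)$ and $u=(p\cdot\nu)\nu+O(\eta)$. For $P$ we have $p\cdot\nu\ge a/10$, so (6) gives

$$h+h'=\frac{\|\bar t\|-t_3\,m\cdot\nu}{u\cdot\nu}=\frac{1+y^2}{a}+O(\eta),\qquad h-h'=O(\eta).$$

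Thus $P=h\,(m+u,1)$ is within $O(\eta)$ of its position in (9). The same argument applies to $Q$ if $y\ge1/4$.

The link to $W$ and the ray from $W$ to $P$ give, by (2),

$$P-H_z=\beta' e_2+\gamma\,(-a,0,1)+O(\eta)$$

for some $\beta',\gamma$. The last two coordinates determine $\beta'$ and $\gamma$ up to $O(\eta)$, and hence $W$. The first coordinate then reads $1/2-z=-(1+y^2)/2+O(\eta)$. We have proved the following.

**Lemma 2** *With known rotations, a core costs at least $2a^2$ in every reconstruction. If it costs at most $2a^2+\eta^2$, with $\eta$ small, then its links cost at most $2\eta^2$.*

*If in addition all other links cost at most $2\eta^2$, and the residual of $P$ in $W$ is at most $\eta$, then $z=1+y^2/2+O(\eta)$. If also $y\ge1/4$, then $P,Q,W$ are within $O(\eta)$ of (9).* □

## 3 Unknown Rotations

If the cameras are free to rotate, the lower bound for the core no longer applies. In this model, however, (5) can be imposed with no residual at all, by a camera that measures an angle.

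Introduce variables $x,x',y'$ with the relations $x+x=x'$, $y+y=y'$ and $x'+z=3$. Add a camera $K$, which has no links, and four points measured as follows.

| Point | at $(0,0)$ in | at $(-1,0)$ in | measurement in $K$ |
|---|---|---|---|
| $Q_1$ | $O$ | $H_1$ | $(0,0)$ |
| $Q_2$ | $O$ | $H_2$ | $(0,0)$ |
| $P_1$ | $G(x,y)$ | $G(2,y)$ | $(1,0)$ |
| $P_2$ | $G(x',y')$ | $G(4,y')$ | $(1,0)$ |

Put $p=(x,y,2-x)$ and $f=(1,0,1)$. If $0<y<2$ and (5) holds, then $x=1-y^2/4>0$. All twelve measurements are then met by

$$Q_k=ke_3,\quad P_k=kp,\quad K=0,\quad R_K=\frac1{4+y^2}\begin{bmatrix}4-y^2&4y&0\\-4y&4-y^2&0\\0&0&4+y^2\end{bmatrix}.\tag{11}$$

Conversely, let all links cost at most $2\eta^2$ and let the twelve residuals be at most $\eta$, with $\eta$ small. By (2) and (4), $Q_k=ke_3+O(\eta)$ and $P_k=kp+O(\eta)$. The bounded points $Q_1$ and $P_1$ subtend an angle $\pi/4+O(\eta)$ at $K$, so $K$ is bounded too. Hence there are bounded positive depths $\lambda_k,\mu_k$ with

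$$R_K(ke_3-K)=\lambda_ke_3+O(\eta),\qquad R_K(kp-K)=\mu_kf+O(\eta)\qquad(k=1,2).$$

Subtracting the equations for $k=2$ from twice those for $k=1$ gives

$$-R_KK=(2\lambda_1-\lambda_2)e_3+O(\eta)=(2\mu_1-\mu_2)f+O(\eta).$$

Since $e_3$ and $f$ are independent, $K=O(\eta)$. It follows that $R_Ke_3=e_3+O(\eta)$ and $R_Kp=\mu_1f+O(\eta)$.

A rotation preserves inner products, so $2-x=\mu_1+O(\eta)$ and $\|p\|^2=2\mu_1^2+O(\eta)$. Therefore $x^2+y^2=(2-x)^2+O(\eta)$, which means $x=1-y^2/4+O(\eta)$. Also $z=3-2x+O(\eta)$ by (4). Finally, the images of $e_3$ and $p$ determine $R_K$ up to $O(\eta)$, since $\|p\|\ge\sqrt2$ and these vectors make an angle close to $\pi/4$. This gives the counterpart of Lemma 2.

**Lemma 3** *With unknown rotations, suppose that all links cost at most $2\eta^2$ and that the twelve residuals above are at most $\eta$, with $\eta$ small. Then $z=1+y^2/2+O(\eta)$, and (11) holds up to $O(\eta)$ with $x=1-y^2/4$.* □

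From here on the two models are treated together.

## 4 General Polynomial Systems

A *basic system* $\Sigma$ is a list of equations in real unknowns $\xi_1,\dots,\xi_n$, each of one of the forms

$$\xi_i=1/4,\qquad\xi_i+\xi_j=\xi_k,\qquad\xi_i^2=\xi_j ,$$

such that all real solutions lie in $[-1/2,1/2]^n$. Indices may repeat within an equation. The *size* of $\Sigma$ is the number of unknowns plus the number of equations. The *defect* $\delta(\xi)$ is the largest absolute difference between the two sides of an equation.

### 4.1 The Construction

Represent $\xi_i$ by the positive variable $v_i=1+\xi_i$, and add a grid camera $G_i=G(1,v_i)$ for later use. Translate each equation as follows, using new variables $r,r',z$ each time.

| Equation | Relations imposed |
|---|---|
| $\xi_i=1/4$ | $r+r=r'$, $\ r'+r'=1$, $\ 1+r=v_i$ |
| $\xi_i+\xi_j=\xi_k$ | $v_i+v_j=r$, $\ v_k+1=r$ |
| $\xi_i^2=\xi_j$ | $z=1+v_i^2/2$, $\ z+z=r$, $\ v_i+v_j=r'$, $\ r'+v_i=r$ |

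The last row says that $2+v_i^2=2v_i+v_j$, that is, $(v_i-1)^2=v_j-1$. The result is a simple instance whose number of measurements is linear in the size of $\Sigma$. Let $F_*$ be $2a^2$ times the number of cores. Thus $F_*=0$ when the rotations are unknown.

At a solution $\xi$, each variable other than the named constants takes a value in $(0,8)$, and this value is a polynomial in $\xi$. Each argument $y$ of (5) lies in $[1/2,3/2]$. So (3), (9) or (11), and the positions $A+\lambda Y_k$ of the link points, define a normalized reconstruction $\Phi(\xi)$. It has cost $F_*$ and residuals at most $\tau$. The coordinates of $\Phi$ are rational functions over $\mathbb Q$ with no poles on $[-1/2,1/2]^n$.

**Lemma 4** *Every reconstruction $\mathbf X$ has $F(\mathbf X)\ge F_*$. Suppose that $F(\mathbf X)=F_*+\eta^2$ with $\eta\ge0$ small. Then $\mathbf X$ can be normalized, and the numbers $\xi_i=\|H_{v_i}\|-1$ have the following properties.*

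*(a) $\xi\in[-8,8]^n$ and $\delta(\xi)\le c_2\eta$, where $c_2$ depends only on $\tau$.*

*(b) $G_i=(1,1+\xi_i,0)+O(\eta)$ and $R_{G_i}=I+O(\eta)$.*

*(c) If $\xi^0$ is a solution and $\|\xi-\xi^0\|_\infty\le1/4$, then every coordinate of $\mathbf X-\Phi(\xi^0)$ is $O(\eta+\|\xi-\xi^0\|_\infty)$.*

*In particular, the normalized reconstructions of cost $F_*$ are exactly the $\Phi(\xi)$ with $\xi$ a solution.*

*Proof* The difference $F-F_*$ is the sum of the excesses of the cores over $2a^2$ and the squares of all remaining residuals. These terms are nonnegative by Lemma 2, so each is at most $\eta^2$. Every link then costs at most $2\eta^2$. Hence (4) applies, together with Lemma 2 or Lemma 3.

All values lie in $(0,9]$, and every imposed relation holds up to $O(\eta)$. Each equation of $\Sigma$ follows from a bounded number of relations, which proves (a). Part (b) was shown in Section 2.2.

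Up to $O(\eta)$, each variable is one of a fixed list of polynomials in boundedly many of the $\xi_i$. Its value is therefore within $O(\eta+\|\xi-\xi^0\|_\infty)$ of its value at $\xi^0$. Under the hypothesis of (c), the arguments of (5) lie in $[1/4,9]$, where (9) and (11) are Lipschitz. Now (4) and Lemmas 2 and 3 give (c) for everything except the link points, and Lemma 1 gives it for those.

For the last statement take $\eta=0$. Then $\xi$ is a solution by (a), and (c) applies with $\xi^0=\xi$. □

### 4.2 Application to Global Minima

Basic systems are sufficiently general, as the next lemma shows. It is a variant of standard normal forms [1,13], and is proved in Appendix B. Call a basic system *reduced* if $\xi_1=1/4$ is its one equation of the first form, and its solutions lie in $[-1/4,1/4]^n$.

**Lemma 5** *Let $\mathcal V$ be the real zero set of finitely many polynomials over $\mathbb Q$, and suppose that $\mathcal V$ is compact. There is a reduced system whose solution set is the image of $\mathcal V$ under a polynomial map over $\mathbb Q$ with a linear left inverse over $\mathbb Q$. Moreover, deciding whether a reduced system has a solution is $\exists\mathbb R$-hard.*

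The number $1+\xi_i$ is a coordinate of $\Phi(\xi)$. Lemmas 4 and 5 therefore give our first theorem.

**Theorem 1** *Let $\mathcal V$ be a nonempty compact real algebraic set defined over $\mathbb Q$. In either model there is a simple instance whose normalized global minima are in bijection with $\mathcal V$. The map from $\mathcal V$ is rational over $\mathbb Q$ with no poles on $\mathcal V$, and its inverse is affine over $\mathbb Q$, so it is a homeomorphism. Every global minimum can be normalized and has residuals at most $\tau$.* □

For example, let $\alpha$ be any real algebraic number, with minimal polynomial $g$, and let $[r,r']$ be a rational interval containing $\alpha$ and no other root. Take

$$\mathcal V=\{(x,y)\mid g(x)=0,\ y^2=(x-r)(r'-x)\}.$$

In every global minimum of the resulting instance, a certain ratio of distances between cameras generates the field $\mathbb Q(\alpha)$.

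The existence of a reconstruction with cost at most, or less than, a given rational number is a problem in $\exists\mathbb R$. To see this, introduce the image points as additional unknowns; all conditions then become polynomial. By Lemma 4, the cost $F_*$ can be reached exactly when $\Sigma$ is solvable. With Lemma 5 we obtain the following.

**Theorem 2** *In either model it is $\exists\mathbb R$-complete to decide whether some reconstruction has cost at most a given rational number. Hardness holds for simple instances. With unknown rotations it holds when the given number is zero.* □

## 5 Verifying a Local Minimum

Theorem 2 does not yet address verification, where a local minimum is part of the input. We must supply a rational local minimum that is beaten when $\Sigma$ is solvable, and is not beaten when $\Sigma$ is only very nearly solvable. We first add a trivial solution to $\Sigma$. We then give all other solutions an extremely small advantage.

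### 5.1 Adding a Trivial Solution

Let $\Sigma$ be reduced, write $s=\xi_1$, and let $L\ge1$. Form a system $\Sigma_L$ by deleting the equation $s=1/4$ and adding the following equations, with new unknowns:

$$s^2=s_1,\qquad s_1+s_1=s_2,\qquad s_2+s_2=s;\tag{12}$$

$$s+\xi_i=\alpha_i,\quad\beta_i+\xi_i=s,\quad\alpha_i^2=\alpha_i',\quad\beta_i^2=\beta_i',\quad\beta_i'+\xi_i=\alpha_i'\qquad(1\le i\le n);\tag{13}$$

$$w_k^2=w_{k+1}\qquad(0\le k<L).\tag{14}$$

Here $w_0$ stands for $s$, and we write $w=w_L$. The idea of weighing a chain of squarings against its last member is taken from Schaefer and Štefankovič [18, Lemma 2.7].

Equations (12) say that $s=4s^2$, and (13) say that $\xi_i=4s\xi_i$. If $s=0$, all unknowns vanish. Otherwise $s=1/4$, and the solutions correspond to those of $\Sigma$, with $w=4^{-2^L}$. In both cases all unknowns lie in $[-1/2,1/2]$, so $\Sigma_L$ is a basic system.

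From now on $\xi$ denotes the vector of all unknowns of $\Sigma_L$, and $\delta$ its defect. The linear parts of (12)–(14) force every unknown to vanish. Hence, for a constant $c_\Sigma$ depending on the system $\Sigma_L$,

$$\|\xi\|_\infty\le c_\Sigma\,\delta\qquad\text{for }\xi\text{ near }0.\tag{15}$$

**Lemma 6** *Suppose that $\|\xi\|_\infty\le8$ and $|w|>1000\,\delta$. Then*

$$|s-1/4|\le14\delta<1/8\qquad\text{and}\qquad 0<|w|<2^{-2^L}.$$

*Proof* The hypotheses give $\delta<1/125$. From (12), $|s|\,|1-4s|\le7\delta$. If $|1-4s|\ge1/2$, then $|s|\le14\delta$. Otherwise $s>1/8$, and so $|s-1/4|\le14\delta$. In both cases $|s|\le3/8$.

For $0\le r\le3/8$ we have

$$(r+10\delta)^2+\delta=r^2+\delta(20r+100\delta+1)\le r^2+10\delta .$$

By induction, $|w_k|\le|s|^{2^k}+10\delta$. If $|s|\le14\delta$, this gives $|w|\le24\delta$, contrary to the hypothesis. So the second case holds. Finally $0.99\,|w|\le(3/8)^{2^L}$, which gives the upper bound on $|w|$. □

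**Choosing the length of the chain.** We use the following case of a theorem of Jeronimo, Perrucci and Tsigaridas [9, Theorem 1]. Let $n\ge2$, and let a compact connected set in $\mathbb R^n$ be defined by $k$ non-strict polynomial inequalities. Suppose that these polynomials, and a further polynomial $g$, have degree at most $4$ and integer coefficients of absolute value at most $H$, where $H\ge2n+2k$. Then the minimum of $g$ on the set is either zero or has absolute value at least

$$\big(2^{4-n/2}H\,4^n\big)^{-n8^n}.$$

Let $\Sigma$ be unsolvable, of size $\ell$; we may assume $n\ge2$. Apply the bound on $[-8,8]^n$, taking for $g$ sixteen times the sum of the squared errors in the equations of $\Sigma$. Here $H=O(\ell)$. It follows that the defect of $\Sigma$ on this cube is at least $2^{-2^{c\ell}}$, for an absolute integer constant $c$.

Take $L=c\ell$. A vector as in Lemma 6 would satisfy $\Sigma$ with defect at most $14\delta<|w|<2^{-2^L}$, which is impossible. For this $L$, therefore,

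$$\Sigma\text{ unsolvable}\quad\Longrightarrow\quad|w|\le1000\,\delta\ \text{ whenever }\|\xi\|_\infty\le8 .\tag{16}$$

### 5.2 Rewarding the Other Solutions

Build the instance of Section 4.1 for $\Sigma_L$, with cost $F$. Let $G$ be the grid camera of Lemma 4(b) that belongs to the unknown $w$. Add two points $P_\pm$, measured at $p_\pm$ in $O$ and at $-p_\pm$ in $G$, where

$$p_+=b\,(2,-1),\qquad p_-=b\,(-1,2).$$

The rational constant $b\in(0,1]$ will be fixed below, and implied constants do not depend on it. Let $D$ be the cost of these four measurements, and $F'=F+D$ the cost of the enlarged instance.

**Exact solutions.** Let $\xi$ solve $\Sigma_L$. In $\Phi(\xi)$ the baseline from $O$ to $G$ has $\bar t=(1,1+w)$ with $0\le w\le1/4$, so $p_\pm\cdot\bar t>0$. Place $P_\pm$ according to (8). Since

$$(p_+\times\nu)^2+(p_-\times\nu)^2=b^2(5+8\nu_1\nu_2)=b^2\big(9-4(\nu_1-\nu_2)^2\big),$$

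the resulting reconstruction has cost

$$F_0-\frac{8b^2w^2}{1+(1+w)^2},\qquad\text{where }F_0=F_*+18b^2 .\tag{17}$$

Its residuals are at most $\tau$, provided that $3b\le\tau$. Let $\mathbf X_0$ be the reconstruction obtained from $\xi=0$. It is rational, it has cost $F_0$, and in it $P_+=P_-=(1/2,1/2,1/b)$.

**A lower bound.** Consider any reconstruction with $F'\le F_0+b^2$, and write $F=F_*+\eta^2$. Then $\eta^2+D\le19b^2$. For small $b$, Lemma 4 applies, and we normalize.

Let $g_\pm\in\mathbb R^4$ list the actual images of $P_\pm$, first in $O$ and then in $G$. The corresponding measurements are $\bar g\pm r$, where

$$\bar g=\tfrac b2(1,1,-1,-1),\qquad r=\tfrac{3b}2(1,-1,-1,1).$$

In particular $\|g_\pm\|\le9$. With $\rho^2=\|g_+-\bar g\|^2+\|g_--\bar g\|^2$, expanding the squares gives

$$D=18b^2+\rho^2-2\,r\cdot(g_+-g_-).\tag{18}$$

For $g=(q,q')$ with $q,q'\in\mathbb R^2$, define the epipolar function

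$$E(g)=(q',1)\,R_G[G]_\times\,(q,1)^\top .$$

It vanishes at $g_+$ and $g_-$. Let $E_0$ be the same function for $R_G=I$ and $G=(1,1,0)$. Direct computation gives $E_0(g)=q_1'-q_2'-q_1+q_2$, so that $r\cdot g=-\tfrac{3b}2E_0(g)$.

By Lemma 4(b), the quadratic polynomial $E-E_0$ has coefficients $O(\eta+|w|)$. Its Lipschitz constant on the ball $\|g\|\le9$ is of the same order. Therefore

$$|r\cdot(g_+-g_-)|=\tfrac{3b}2\,\big|(E-E_0)(g_+)-(E-E_0)(g_-)\big|=O\big(b\,(\eta+|w|)\,\rho\big).$$

Substitute this in (18) and use the inequality of arithmetic and geometric means. For a constant $c_3$ depending only on $\tau$, we find

$$F'-F_0\ \ge\ \eta^2+\rho^2/2-c_3b^2(\eta^2+w^2).$$

Now fix $b$ small enough for the requirements above, and such that $c_3b^2(1+10^6c_2^2)\le1/2$. This choice depends only on $\tau$. Since $\delta\le c_2\eta$, every reconstruction with $F'\le F_0+b^2$ satisfies

$$F'-F_0\ge-w^2,\qquad\text{and}\qquad F'-F_0\ge(\eta^2+\rho^2)/2\ \ \text{ if }|w|\le1000\,\delta .\tag{19}$$

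### 5.3 The Complexity of Verification

**The local minimum.** Near $\mathbf X_0$ we have $|s|<1/8$, so Lemma 6 gives $|w|\le1000\,\delta$. The second bound in (19) therefore holds there.

By (15) and Lemma 4, all cameras, and all points other than $P_\pm$, differ from their poses in $\mathbf X_0$ by at most a constant times $\eta$. Each of $P_\pm$ is the intersection of two rays with directions close to the independent vectors $(b/2,b/2,1)$ and $(-b/2,-b/2,1)$. By (2), its displacement is at most a constant times $\eta+\rho$. These constants may depend on $b$ and on the instance.

Thus $F'(\mathbf X)-F_0\ge c'\|\mathbf X-\mathbf X_0\|^2$ for normalized $\mathbf X$ near $\mathbf X_0$, with $c'>0$. Since $F'$ is smooth, $\mathbf X_0$ is a nondegenerate local minimum. This holds for every reduced $\Sigma$ and every $L$.

**The global minimum.** If $\Sigma$ is solvable, then $\Sigma_L$ has a solution with $w\ne0$, and (17) gives a reconstruction cheaper than $\mathbf X_0$.

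Suppose that $\Sigma$ is unsolvable and $L=c\ell$. By (16) and (19), any reconstruction with $F'\le F_0$ has $\eta=\rho=0$. Its vector $\xi$ then solves $\Sigma_L$, so $\xi=0$. By Lemma 4 and $\rho=0$, the normalized reconstruction is $\mathbf X_0$.

The instance and $\mathbf X_0$ can be written down in polynomial time from $\Sigma$. We saw in Section 4.2 that the existence of a cheaper reconstruction is a problem in $\exists\mathbb R$. Together with Lemma 5, this proves our main result.

**Theorem 3** *With known or with unknown rotations, it is $\forall\mathbb R$-complete to decide whether a given rational reconstruction $\mathbf X_0$ is a global minimum of (1).*

*For every fixed $\tau>0$, the problem remains hard for simple instances in which $\mathbf X_0$ is a nondegenerate local minimum with residuals at most $\tau$, and in which one of the following is promised:*

1. *$\mathbf X_0$ is the unique global minimum, up to the choice of frame;*
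2. *there is a cheaper reconstruction whose residuals are also at most $\tau$.* □

The second alternative shows that the problem is no easier if, as suggested in [6, Section 4.2], only competitors with residuals below a threshold are considered.

**Certificates.** Consider a test that receives an instance, $\mathbf X_0$, and a certificate consisting of polynomially many real numbers. Let it run in polynomial time, using exact arithmetic, comparisons and rational constants. This covers Hessian bounds with any choice of projective frame, and semidefinite or sum-of-squares certificates of polynomial size. The inputs for which some certificate is accepted form a problem in $\exists\mathbb R$ [4]. Theorem 3 therefore has the following consequence.

**Corollary 1** *Suppose that, in either model, such a test accepts only global minima, and has an accepted certificate for every rational, nondegenerate, unique global minimum. Then $\exists\mathbb R=\forall\mathbb R$.* □

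**Counterexamples.** One might expect that a failure of optimality can at least be shown by exhibiting a better reconstruction. Take for $\Sigma$ the single equation $\xi_1=1/4$, and let $L$ be arbitrary. The instance has $O(L)$ measurements, and $\mathbf X_0$ is not a global minimum.

By (19), every cheaper reconstruction has $|w|>1000\,\delta$ and cost at least $F_0-w^2$. Lemma 6 gives $0<|w|<2^{-2^L}$. If $v$ is the variable representing $w$, then in any frame

$$\frac{\|H_v-O\|^2}{\|U-O\|^2}-1=2w+w^2 .$$

This number is nonzero, and smaller in absolute value than $3\cdot2^{-2^L}$. If the coordinates of these three centres are fractions of $B$-bit integers, it is also a fraction with denominator $2^{O(B)}$. Hence $B=\Omega(2^L)$, and we have an unconditional bound.

**Theorem 4** *In either model, and for every $L\ge1$, there is a simple instance with $O(L)$ measurements and a rational nondegenerate local minimum that is not global, with the following properties. No reconstruction improves its cost by more than $2^{-2^L}$. Every rational reconstruction that improves it at all has a coordinate whose numerator or denominator has $\Omega(2^L)$ bits.* □

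## Appendix A: Rigidity of a Link

We prove Lemma 1 by a quantitative form of the argument of Longuet-Higgins [12]. Take $A=0$ and $R_A=I$, and write $t=B$ and $R=R_B$. Let $q_k,q_k'$ be the actual images of the $k$-th point, with third coordinate $1$, and let $h_k,h_k'>0$ be its depths. If $Z_k\ge1$ is the third coordinate of $Y_k$, then

$$q_k=\frac{Y_k}{Z_k}+O(\eta),\qquad q_k'=\frac{Y_k-d}{Z_k}+O(\eta),\qquad h_kq_k-h_k'R^\top q_k'=t .\tag{20}$$

If $t\ne0$, scale so that $\|t\|=\|d\|$ and put $\tilde t=t$. If $t=0$, let $\tilde t$ be any vector of length $\|d\|$ perpendicular to $d$. In both cases the matrix $M=R[\tilde t]_\times$ satisfies $q_k'^\top Mq_k=0$. It has the same Frobenius norm as $[d]_\times$, and so

$$(Y_k-d)^\top MY_k=O(\eta),\qquad k=1,\dots,10 .\tag{21}$$

The $Y_k$ are the vertices and edge midpoints of a tetrahedron. A polynomial of degree at most two that vanishes at all of them vanishes identically. If $(Y-d)^\top NY$ vanishes identically, then $N$ is antisymmetric and $d^\top N=0$. So the linear map of $M$ on the left of (21) has kernel spanned by $[d]_\times$. Comparing norms, we get $M=\pm[d]_\times+O(\eta)$.

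Since $M\tilde t=0$, we have $d\times\tilde t=O(\eta)$. This rules out $t=0$ and gives $t=\pm d+O(\eta)$. Then $R[d]_\times=\pm[d]_\times+O(\eta)$, so $R$ acts as $\pm I+O(\eta)$ on the plane perpendicular to $d$. Being a rotation, $R$ is within $O(\eta)$ of either the identity or the half-turn about $d$.

The half-turn reverses third coordinates, because $d$ lies in the plane $Z=0$. In that case the last equation of (20) gives $h_k+h_k'(1+O(\eta))=O(\eta)$. Both depths are positive, so both are $O(\eta)$, and then $t=O(\eta)$. This contradicts $\|t\|=\|d\|$. Hence $R=I+O(\eta)$.

Finally, $Y_k$ and $Y_k-d$ are independent. Applying (2) to (20) gives $h_k=\pm Z_k+O(\eta)$, with the same sign as in $t=\pm d+O(\eta)$. The sign must be positive, and the point is $h_kq_k=Y_k+O(\eta)$. □

## Appendix B: Reduced Systems

We prove Lemma 5. Clear denominators in the polynomials defining $\mathcal V$. They can then be evaluated from the coordinates and one unknown $y_0=1$ by adding, subtracting, halving and squaring, since $2xy=(x+y)^2-x^2-y^2$.

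Give each intermediate result its own unknown, and force each final result $y$ to vanish by the equation $y+y=y$. Apart from $y_0=1$, all equations have the form $y_i+y_j=y_k$ or $y_i^2=y_j$. Their solution set is the graph of a polynomial map over $\mathcal V$. By compactness there is an integer $N\ge2$ such that all solutions satisfy $|y_i|\le2^{N-2}$.

Now change to the unknowns $\zeta_i=2^{-N}y_i$.

- The additions keep their form.
- The equation $y_i^2=y_j$ becomes $2^N\zeta_i^2=\zeta_j$. We express it by one squaring and $N$ doublings, whose intermediate values lie between $0$ and $\zeta_j$.
- The equation $y_0=1$ is expressed by doubling $\zeta_0$ a total of $N-2$ times and setting the result equal to $1/4$.

After renumbering, this is a reduced system. The coordinates of a point of $\mathcal V$ are recovered as $2^N\zeta_i$.

For hardness we use the following theorem of Abrahamsen, Adamaszek and Miltzow [1]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all unknowns in $[1/2,2]$. Replace each range condition by $(2x-1)(2-x)=\tilde x^2$, with a new unknown $\tilde x$. Every polynomial now has bounded size, and all real solutions have coordinates in $[-2,2]$. So $N$ can be taken to be an absolute constant, and the construction above runs in polynomial time. □

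## 6 Conclusion

Verifying a global minimum of the calibrated $L_2$ reprojection error is $\forall\mathbb R$-complete, and knowledge of the rotations does not change this. With known rotations the two usual cost functions are very far apart. The $L_\infty$ minima form a convex set, whereas the $L_2$ minima can reproduce any nonempty compact real algebraic set over $\mathbb Q$. Unless $\exists\mathbb R=\forall\mathbb R$, every efficient sufficient condition of the kind introduced in [6] must fail on some true optima.

Our instances are special. Their optimal camera centres are coplanar, many centres and points coincide, and the differences in cost in Section 5 are minute. The results do not address typical data or approximate optimality. Nor do they apply to problems with a fixed number of unknowns, such as triangulation and resectioning. We have not treated uncalibrated cameras, complete visibility, or the angular costs of [6]. For the angular costs with known rotations, the valley of Section 2.3 would have to be replaced, since its exact flatness uses the image-plane error.
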